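# A SHORT REGRET PROOF FOR OPTIMISTIC BAYESIAN OPTIMIZATION WITH UNKNOWN CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The UCB-D algorithm of Nguyen et al. (2024) performs constrained *Bayesian optimization* (BO) in the *decoupled setting*, where each iteration evaluates either the objective function or one constraint. Its regret analysis bounds the objective and the constraints separately, splits into cases according to the function evaluated, and regroups the iterations by function. This paper proves the same theorem, with the same constants, without these steps. We treat the objective as one more constraint, whose threshold is its own upper confidence bound. A single inequality then charges the squared regret of each iteration to the increase of one potential, and the theorem follows by telescoping. The proof imports no lemma from the BO literature and also covers coupled queries.

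## 1 INTRODUCTION

Many design problems ask for the best input to an expensive experiment, subject to requirements that are equally expensive to check. Constrained *Bayesian optimization* (BO) places a *Gaussian process* (GP) prior on each unknown function and uses the posteriors to choose the next experiment. Its theory builds on the analysis of GP-UCB by Srinivas et al. (2010). Lu and Paulson (2022) and Xu et al. (2023) extend that analysis to *coupled queries*, which evaluate all functions at the same input.

With *decoupled queries* (Gelbart et al., 2014; Hernández-Lobato et al., 2016), an iteration incurs regret from every function but learns about only one. Nguyen et al. (2024) overcome this difficulty with UCB-D, and their main result, Theorem 3.3, bounds its cumulative regret. Related guarantees concern other algorithms. Zhang et al. (2023) assume a strictly feasible optimum and bound the width of a confidence interval for the optimal value. Chew et al. (2025) address bilevel problems, select the function by confidence width, and obtain a bound twice as large. To our knowledge, the original proof is the simplest published for UCB-D. It adds a case analysis and a second level of summation to the GP-UCB argument, which raises the question of whether either is needed.

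In this paper, we remove both by combining several known ideas. Writing the objective as a constraint, with an estimate of the optimal value as its threshold, is classical in convex optimization (Lemaréchal et al., 1995; Beck et al., 2012). Pairing an optimistic choice with a pessimistic one underlies the analysis of StableOpt (Bogunovic et al., 2018). Nguyen et al. (2024, Sec. 3.3) themselves observe that their function query maximizes an upper bound on the regret, although their proof proceeds by cases. Log-determinant potentials come from Dani et al. (2008) and Srinivas et al. (2010), among others (see Carpentier et al., 2020). Our contribution is the resulting proof; the bound is not new.

Sec. 2 gives the setting. Sec. 3 rewrites UCB-D so that all functions play the same role and states the theorem, which App. A proves. Sec. 4 compares the two proofs.

## 2 DECOUPLED BAYESIAN OPTIMIZATION AND REGRET DEFINITION

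Let $\mathcal X$ be a finite input domain, $f$ the objective function, $\mathcal C$ a finite set of constraints with thresholds $\lambda_c\in\mathbb R$, and $\mathcal F\triangleq\{f\}\cup\mathcal C$. The *feasible region* is $\mathcal S\triangleq\{\mathbf x\in\mathcal X\mid c(\mathbf x)\ge\lambda_c\ \forall c\in\mathcal C\}$. When it is non-empty, $\mathbf x^*$ denotes a maximizer of $f$ over $\mathcal S$.

Iteration $t$ evaluates a *function query* $h_t\in\mathcal F$ at an *input query* $\mathbf x_t\in\mathcal X$. Each evaluation of $h$ carries independent $\mathcal N(0,\sigma_h^2)$ noise, where $\sigma_h>0$. Initial observations at fixed inputs may be given.

**Gaussian process.** The functions are drawn from independent GPs with known means and kernels $k_h$ satisfying $k_h(\mathbf x,\mathbf x)\le1$. For a list $A$ of inputs, with repetitions allowed, let $\mathbf K_{h,A}$ be its kernel matrix and $\mathbf k_{h,A}(\mathbf x)\triangleq(k_h(\mathbf a,\mathbf x))_{\mathbf a\in A}$. Given noisy evaluations at $A$, the value $h(\mathbf x)$ is Gaussian with variance (Rasmussen and Williams, 2006)

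$$v_h(\mathbf x|A)\triangleq k_h(\mathbf x,\mathbf x)-\mathbf k_{h,A}(\mathbf x)^\top(\mathbf K_{h,A}+\sigma_h^2\mathbf I)^{-1}\mathbf k_{h,A}(\mathbf x).\tag{1}$$

This is the least mean squared error of an affine predictor of $h(\mathbf x)$ from those evaluations. Hence it lies in $[0,1]$ and cannot increase when inputs are added to $A$.

The same posterior applies to queries determined by earlier observations, because the likelihood is the same product of Gaussian densities. We write $\mu_{h,t-1}(\mathbf x)$ and $\sigma^2_{h,t-1}(\mathbf x)$ for the posterior mean and variance before iteration $t$. The *information gain*, its maximum, and the usual constant are

$$G_h(A)\triangleq\tfrac12\log\det(\mathbf I+\sigma_h^{-2}\mathbf K_{h,A}),\qquad\gamma_{h,T}\triangleq\max_{A\in\mathcal X^T}G_h(A),\qquad C_h\triangleq\frac8{\log(1+\sigma_h^{-2})},\tag{2}$$

with $G_h(\emptyset)=0$.

**Regrets.** As in Nguyen et al. (2024), the instantaneous and cumulative regrets are

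$$r(\mathbf x)\triangleq\max\Big\{0,\ f(\mathbf x^*)-f(\mathbf x),\ \max_{c\in\mathcal C}\big(\lambda_c-c(\mathbf x)\big)\Big\},\qquad R_T\triangleq\sum_{t=1}^Tr(\mathbf x_t).\tag{3}$$

## 3 OPTIMISTIC BAYESIAN OPTIMIZATION WITH THE OBJECTIVE AS A CONSTRAINT

Fix $\delta\in(0,1)$ and let $\beta_t\triangleq2\log\big(|\mathcal F||\mathcal X|t^2\pi^2/(6\delta)\big)$, which is positive and increasing. Algorithm 1 recalls UCB-D, which uses the confidence bounds

$$u_{h,t-1}\triangleq\mu_{h,t-1}+\beta_t^{1/2}\sigma_{h,t-1},\qquad l_{h,t-1}\triangleq\mu_{h,t-1}-\beta_t^{1/2}\sigma_{h,t-1}.\tag{4}$$

> **Algorithm 1** UCB-D (Nguyen et al., 2024). For $t=1,2,\dots$:
>
> 1. Let $\mathcal O_t\triangleq\{\mathbf x\in\mathcal X\mid u_{c,t-1}(\mathbf x)\ge\lambda_c\ \forall c\in\mathcal C\}$ and choose $\mathbf x_t\in\arg\max_{\mathbf x\in\mathcal O_t}u_{f,t-1}(\mathbf x)$.
> 2. If $\max_{c\in\mathcal C}\big(\lambda_c-l_{c,t-1}(\mathbf x_t)\big)>2\beta_t^{1/2}\sigma_{f,t-1}(\mathbf x_t)$, let $h_t$ be a maximizing constraint. Otherwise, let $h_t=f$.
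> 3. Evaluate $h_t$ at $\mathbf x_t$ and update its posterior.

Ties are broken by any fixed rule. So that the process is always defined, $\mathbf x_t$ is a fixed arbitrary input when $\mathcal O_t=\emptyset$.

### 3.1 INPUT QUERY

Within iteration $t$, abbreviate $u_h\triangleq u_{h,t-1}(\mathbf x_t)$ and $l_h\triangleq l_{h,t-1}(\mathbf x_t)$. The objective is the only function without a threshold. For this iteration, we give it the threshold

$$\lambda_f\triangleq u_f.$$

An input query $\mathbf x_t\in\mathcal O_t$ then meets every threshold optimistically:

$$\lambda_h\le u_h\quad\forall h\in\mathcal F.\tag{5}$$

### 3.2 FUNCTION QUERY

The right-hand side of the test in step 2 equals $u_f-l_f=\lambda_f-l_f$. Thus step 2 selects the function that pessimistically misses its threshold by the most:

$$h_t\in\arg\max_{h\in\mathcal F}\,(\lambda_h-l_h).\tag{6}$$

Neither (5) nor (6) distinguishes the objective from a constraint, so no cases are needed.

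### 3.3 CUMULATIVE REGRET FROM A POTENTIAL PERSPECTIVE

Let $A_{h,t}$ list the inputs at which $h$ is evaluated in iterations $1,\dots,t$, excluding initial observations. We measure what has been learned by the *potential*

$$\Phi_t\triangleq\sum_{h\in\mathcal F}C_h\,G_h(A_{h,t}),\qquad\Phi_0=0.\tag{7}$$

App. A shows that $r(\mathbf x_t)^2\le\beta_t(\Phi_t-\Phi_{t-1})$ whenever the confidence bounds hold, and sums this inequality to obtain the theorem.

**Theorem 3.1** (Theorem 3.3 of Nguyen et al., 2024). *With probability at least $1-\delta$, the following holds for Algorithm 1. If $\mathcal S\ne\emptyset$, then every $\mathcal O_t$ is non-empty and*

$$R_T\le\sqrt{T\beta_T\sum_{h\in\mathcal F}C_h\gamma_{h,T}}\le\sqrt{|\mathcal F|\,T\beta_T\max_{h\in\mathcal F}C_h\gamma_{h,T}}\qquad\forall T\ge1.\tag{8}$$

*Remark 3.2* (On the hypotheses). These are the hypotheses of the original theorem, made explicit. Feasibility is needed for $\mathbf x^*$, and hence the regret, to be defined. The GP model and the normalization $k_h(\mathbf x,\mathbf x)\le1$ enter the original proof through the lemmas it takes from Srinivas et al. (2010). Kernels and noise variances may differ across functions.

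*Remark 3.3* (Coupled queries). The UCB-C algorithm of Nguyen et al. (2024) chooses $\mathbf x_t$ by step 1 and evaluates every function there. Define $h_t$ by (6) for the analysis only. The extra evaluations add non-negative terms to $\Phi_t-\Phi_{t-1}$ by (10), so the equality in (11) becomes "$\ge$". The rest of App. A is unchanged, and (8) holds for UCB-C.

## 4 COMPARISON WITH EXISTING PROOFS

In the table, equation numbers in the middle column are those of Nguyen et al. (2024).

| Step | Original proof (Apps. B and C) | This proof |
|---|---|---|
| Instantaneous regret | Separate bounds for the objective (23–27) and constraints (28–32), then two cases that each treat both (39–41) | One chain, (9) |
| Sum over iterations | Query counts for each function and re-indexed sums (43) | One telescoping sum |
| Cauchy–Schwarz | Within each function (38), then across functions | Once |
| Imported BO results | Lemmas 5.1 and 5.4 of Srinivas et al. (2010), the latter resting on their Lemma 5.3 | None |

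The first three rows are the simplification. For the last row, App. A proves what it needs in place: a tail bound, a Schur complement identity, and a concavity inequality. These are standard calculations, and they are already needed for GP-UCB. Indeed, for $\mathcal C=\emptyset$, Theorem 3.1 is Theorem 1 of Srinivas et al. (2010), so every proof of it also proves that result. In App. A, the constraints add only the check that $\mathbf x^*\in\mathcal O_t$, the maximum in (9), and the sum in (7).

The chain (9) also supplies a comparison left implicit in the original Case 2. There, the unqueried constraints are bounded by their own posterior standard deviations, whereas the conclusion requires that of the queried constraint.

One might instead try to cite the StableOpt theorem for a single GP on $\mathcal F\times\mathcal X$. However, that theorem has a fixed max-min objective and one noise variance, whereas here $\lambda_f$ moves and the variances differ. Moreover, an unweighted information gain yields the factor $(\max_hC_h)\sum_h\gamma_{h,T}$, which can exceed $|\mathcal F|\max_hC_h\gamma_{h,T}$. The weights in (7) avoid this loss.

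## 5 CONCLUSION

Once the objective has its upper confidence bound as a threshold, UCB-D always evaluates the function with the largest pessimistic violation. The confidence width of that function therefore bounds the whole instantaneous regret, and evaluating it raises the potential enough to pay for the squared regret. This gives the decoupled and coupled guarantees of Nguyen et al. (2024) by one argument.

## REPRODUCIBILITY STATEMENT

The assumptions are in Sec. 2. The complete proof consists of observations (5) and (6) and App. A. No experiments or computations are used.

## A PROOF OF THEOREM 3.1

**Confidence bounds.** For independent standard normals $Z,Z'$, we have the textbook bound $\Pr(Z^2>\beta_t)\le\Pr(Z^2+Z'^2>\beta_t)=e^{-\beta_t/2}$. Conditioning on the observations before iteration $t$ therefore shows that $h(\mathbf x)\notin[l_{h,t-1}(\mathbf x),u_{h,t-1}(\mathbf x)]$ has probability at most $e^{-\beta_t/2}$. Since $|\mathcal F||\mathcal X|\sum_{t\ge1}e^{-\beta_t/2}=\delta$, the confidence bounds hold for all $h$, $\mathbf x$, and $t$ with probability at least $1-\delta$. Fix such an outcome with $\mathcal S\ne\emptyset$.

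**One iteration.** Since $u_{c,t-1}(\mathbf x^*)\ge c(\mathbf x^*)\ge\lambda_c$ for all $c$, we have $\mathbf x^*\in\mathcal O_t$. The choice of $\mathbf x_t$ then gives $f(\mathbf x^*)\le u_{f,t-1}(\mathbf x^*)\le u_f=\lambda_f$. Also, $h(\mathbf x_t)\ge l_h$ for all $h$, and $\lambda_f-l_f\ge0$. Writing $g\triangleq h_t$ and $v\triangleq v_g(\mathbf x_t|A_{g,t-1})\in[0,1]$, we obtain

$$r(\mathbf x_t)\ \le\ \max_{h\in\mathcal F}(\lambda_h-l_h)\ \overset{(6)}{=}\ \lambda_g-l_g\ \overset{(5)}{\le}\ u_g-l_g\ \le\ 2\sqrt{\beta_tv}.\tag{9}$$

The last step holds because initial observations can only lower the variance.

Appending $\mathbf x$ to a list $A$ adds one row and column to $\mathbf I+\sigma_h^{-2}\mathbf K_{h,A}$. This multiplies the determinant by the Schur complement, which equals $1+\sigma_h^{-2}v_h(\mathbf x|A)$ by (1). Thus

$$G_h(A,\mathbf x)-G_h(A)=\tfrac12\log\big(1+\sigma_h^{-2}v_h(\mathbf x|A)\big)\ge0.\tag{10}$$

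Iteration $t$ appends $\mathbf x_t$ to the list of $g$ alone. By concavity, $\log(1+av)\ge v\log(1+a)$ for $a>0$ and $v\in[0,1]$. Hence

$$\Phi_t-\Phi_{t-1}=\frac{4\log(1+\sigma_g^{-2}v)}{\log(1+\sigma_g^{-2})}\ \ge\ 4v\ \overset{(9)}{\ge}\ \frac{r(\mathbf x_t)^2}{\beta_t}.\tag{11}$$

**Summation.** Each $A_{h,T}$ has at most $T$ entries, so $G_h(A_{h,T})\le\gamma_{h,T}$ by (10). Cauchy–Schwarz and (11), with $\beta_t\le\beta_T$, give for every $T\ge1$

$$R_T^2\ \le\ T\sum_{t=1}^Tr(\mathbf x_t)^2\ \le\ T\beta_T\Phi_T\ \le\ T\beta_T\sum_{h\in\mathcal F}C_h\gamma_{h,T}\ \le\ |\mathcal F|\,T\beta_T\max_{h\in\mathcal F}C_h\gamma_{h,T}.\qquad\blacksquare$$
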